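# A Dichotomy for the Discrete Robustness of Count Matroids and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the minimum weight of a base of a $(k,\ell)$-count matroid can become when $\beta$ edges are deleted. For $0\le\ell\le k$, nonnegative weights, and hypergraphs with edges of size at most $s$, we approximate this total weight within a factor $6s+3$ in polynomial time. The factor is independent of $k$, and for $k$ edge-disjoint spanning trees it improves to 10. For graphs with $k<\ell<2k$, no factor is attainable unless $\mathrm P=\mathrm{NP}$. The same hardness holds for all $k\ge2$ and $0\le\ell<2k$ when edges have different deletion costs. In particular, it is NP-hard to find the fewest edges whose deletion destroys generic rigidity in the plane. For unit-cost rank reduction with $\ell\le k$, where the known factor is $ks$, we obtain $2s+1$, and $s$ when $\ell=k$.

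## 1 Introduction

The greedy algorithm finds a minimum weight base of a submodular system, but it does not tell us how well that weight withstands changes in the data. Frederickson and Solis-Oba [6, 7] studied two measures of this robustness. In the continuous one, weights are raised at a linear cost. Nagano [16] computed it for every monotone submodular system by parametric submodular function minimization (parametric SFM). In the discrete one, elements are deleted. For a matroid on $V$ with weights $w\ge\mathbf 0$, let $\varphi(X)$ be the minimum weight of a base disjoint from $X$, or $+\infty$ if there is none. The *most vital edges problem* asks for a set attaining

$$\Phi(\beta)=\max\{\varphi(X): X\subseteq V,\ |X|\le\beta\}.$$

For spanning trees, the problem is NP-hard, and an $\mathrm O(\log\beta)$-approximation was given in [7]. Allowing arbitrary deletion costs, Zenklusen [21] obtained the factor 14, Linhares and Swamy [12] the factor 4, and Luo, Wang, Wang and Yu [13] the factor $2+\varepsilon$. Ostrovsky, Rabani and Siman Tov [18] gave logarithmic guarantees for the increase in weight.

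For other matroids, even the unweighted question is difficult. The *rank reduction problem* asks for the fewest elements whose deletion lowers the rank by $p$. For transversal matroids, it is essentially as hard to approximate as the densest subgraph of prescribed size [9]. A natural class to consider next is that of count matroids, which includes unions of $k$ graphic matroids and the rigidity matroid of the plane. Király [10] solved the case $p=1$ for unions of hypergraphic matroids, and related blocking problems are studied in [1]. Recently, Cong, Xu and Zhao [2] gave a $ks$-approximation for rank reduction in $(k,\ell)$-count matroids with $0\le\ell\le k$ and edge size at most $s$.

We determine which count matroids of graphs admit an approximation of $\Phi$, assuming $\mathrm P\ne\mathrm{NP}$. For $\ell\le k$, we give a deterministic $(6s+3)$-approximation, which also applies to hypergraphs (Theorem 7). Here $k$ and $\ell$ are part of the input. We know of no earlier constant factor even for two disjoint spanning trees. As in [12, 13, 21], the guarantee concerns the total weight. We do not claim it for the increase $\Phi(\beta)-\Phi(0)$.

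For $k<\ell<2k$, we show that it is NP-complete to decide whether $\beta$ deletions can lower the rank at all (Theorem 8). The case $(2,3)$ answers the question on destroying rigidity in [4]. With nonuniform deletion costs, the same hardness holds for every $k\ge2$, so the restriction to unit costs in our algorithm is necessary. For unit-cost rank reduction with $\ell\le k$, we remove the dependence on $k$ from the guarantee of [2] (Theorem 14).

The use of weight levels and of a Lagrangian relaxation solved by parametric SFM is due to [21]. Our rounding step is a variant of the tree knapsack rounding of [12]. The new difficulty for $k\ge2$ is that rank can be lost while the graph stays connected, and the surviving edges across the partition that certifies the loss may far outnumber $\beta$. We handle this by passing from the matroid to the submodular system that induces it, which doubles the budget on average. A second family of submodular minimizations accounts for rank losses smaller than $k$.

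Section 2 collects the facts we need. Section 3 gives the algorithm, and Section 4 proves hardness. Section 5 contains the applications.

## 2 Preliminaries

**Count matroids.** Let $(N,V)$ be a hypergraph with $n$ nodes and edge set $V$. Parallel edges are allowed. Every edge has between 1 and $s$ nodes, where $s\ge2$. Write $N(B)$ for the set of nodes covered by $B\subseteq V$. Given integers $k\ge1$ and $\ell\ge0$, a set $I\subseteq V$ is *sparse* if $|B|\le k|N(B)|-\ell$ for every nonempty $B\subseteq I$. The sparse sets are the independent sets of a matroid $M$ when $\ell\le k$, and for loopless graphs when $\ell<2k$ (see [5]).

Let $r$ be the rank function of $M$. The nullity $\nu(A)=|A|-r(A)$ is monotone and supermodular. We call the hypergraph *full* if $r(V)=kn-\ell$. From here through Section 3 we assume $\ell\le k$.

**The inducing submodular system.** Let $\iota(B)=n-|N(B)|$, and let $\kappa(B)$ be the number of connected components of $(N,B)$. The function

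$$f(B)=(k-\ell)(n-\iota(B))+\ell(n-\kappa(B))$$

is monotone and submodular. It is the sum of $k|N(B')|-\ell$ over the connected components $B'$ of the edge set $B$. Hence $I$ is sparse if and only if $|B|\le f(B)$ for all $B\subseteq I$. The rank formula of Edmonds [3] gives

$$\nu(A)=\max\{|B|-f(B):B\subseteq A\}. \tag{1}$$

In particular, $r\le f$, and $\nu$ is additive on node-disjoint edge sets.

Let $B(A)$ be the unique maximal maximizer in (1). If $A\subseteq A'$, supermodularity of $|B|-f(B)$ shows that $B(A)\cup B(A')$ is a maximizer for $A'$. Therefore

$$A\subseteq A'\ \Longrightarrow\ B(A)\subseteq B(A'). \tag{2}$$

**Reduction to full hypergraphs.** The following lemma lets us work with one full hypergraph at a time.

**Lemma 1** *The matroid $M$ is a direct sum of uniform matroids and count matroids of full hypergraphs with at least two nodes.*

PROOF: Let $B_1,\dots,B_j$ be the components of $B=B(V)$. By (1),

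$$r(V)=\sum_i f(B_i)+|V\setminus B|\ \ge\ \sum_i r(B_i)+\sum_{v\notin B}r(\{v\})\ \ge\ r(V).$$

Thus the sets $B_i$ and the single edges outside $B$ are direct summands, and each $B_i$ is full on $N(B_i)$. A summand with one edge or one node is uniform. □

The decomposition takes one SFM. In a uniform matroid it is optimal to delete the lightest elements. Since $\varphi$ is additive over summands, dynamic programming distributes the integer budget without any loss in the approximation factor. So we assume that $n\ge2$ and $r(V)=f(V)=kn-\ell$. Then

$$f(V)-f(B)=(k-\ell)\iota(B)+\ell(\kappa(B)-1). \tag{3}$$

**Levels.** Let $W$ consist of 0 and the values of $w$, and let $\bar t=\max W$. For $t\ge0$, put $L_t=\{v:w(v)\le t\}$ and

$$d_t(X)=r(V)-r(L_t\setminus X).$$

The greedy algorithm shows that $\varphi(X)=\int_0^\infty d_t(X)\,\mathrm dt$. Define the *surplus* of $X$ by

$$\sigma_t(X)=|X\cap L_t|-d_t(X)=|L_t|-r(V)-\nu(L_t\setminus X). \tag{4}$$

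The first expression is nondecreasing in $t$, and the second is nondecreasing in $X$. As functions of $t$, these quantities change only at points of $W$.

**Parametric minimization and concave envelopes.** Let $\Psi:2^V\to\mathbb R_{\ge0}$ be monotone and supermodular. For $x\ge0$, let $\widehat\Psi(x)$ be the maximum of $\mathbb E\,\Psi(Z)$ over random sets $Z$ with $\mathbb E|Z|\le x$. This function is nonnegative, nondecreasing and concave.

The submodular functions $\lambda|Z|-\Psi(Z)$, $\lambda\ge0$, are related by strong maps. There is a chain from $\varnothing$ to $V$ in which any two consecutive sets $Z\subset Z'$ minimize the same one of these functions [8]. Parametric SFM finds this chain in polynomial time [16, 17]. For $0\le\theta\le1$, we have

$$\widehat\Psi(|Z|+\theta|Z'\setminus Z|)=\Psi(Z)+\theta(\Psi(Z')-\Psi(Z)). \tag{5}$$

## 3 Most vital edges of count matroids

Our algorithm **Vital** compares two kinds of solutions. Those of §3.1 spend the budget within a single cut or star. Those of §3.3 are rounded from a relaxation for $f$, which is related to $M$ in §3.2.

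### 3.1 Deletions within one separator

The *star* of a node is the set of edges containing it. If $\ell>0$, a *cut* is the set $\delta(U)$ of edges meeting both $U$ and $N\setminus U$, where $\varnothing\ne U\subsetneq N$. If $\ell=0$, we use no cuts. Stars and cuts are called *separators*. A star has *order* $k$, and a cut has order $\ell$. By (3) and $r\le f$, every separator $C$ satisfies $d_t(C)\ge\operatorname{ord}(C)$ for all $t$.

**Lemma 2** *The function $U\mapsto\sigma_t(\delta(U))$ is submodular on $2^N$.*

PROOF: Let $L_t[U]$ be the set of edges of $L_t$ contained in $U$. We have $L_t[U\cap U']=L_t[U]\cap L_t[U']$ and $L_t[U\cup U']\supseteq L_t[U]\cup L_t[U']$. Since $\nu$ is monotone and supermodular, $U\mapsto\nu(L_t[U])$ is supermodular. By (4),

$$\sigma_t(\delta(U))=|L_t|-r(V)-\nu(L_t[U])-\nu(L_t[N\setminus U]),$$

which proves the claim. □

Hence a cut minimizing $\sigma_t$, or its integral over an interval, can be found by $\mathrm O(n)$ applications of SFM. For a separator $C$, let $X_C$ consist of its $\min\{\beta,|C|\}$ lightest edges.

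**Lemma 3** *Let $C$ be a separator, let $|X|\le\beta$, and put $B=B(L_t\setminus X)$.*

(3.a) *$d_t(X_C)\ge\min\{\operatorname{ord}(C),\ \beta-\sigma_t(C)\}$.*

(3.b) *If $C\cap B=\varnothing$, then $d_t(X)\le\beta-\sigma_t(C)$.*

(3.c) *$d_t(X)\le f(V)-f(B)$. If the right side is positive, some separator is disjoint from $B$.*

PROOF: If $|C\cap L_t|\le\beta$, then $d_t(X_C)=d_t(C)\ge\operatorname{ord}(C)$. Otherwise $X_C$ consists of $\beta$ edges of $L_t$, and $d_t(X_C)=\beta-\sigma_t(X_C)\ge\beta-\sigma_t(C)$. This proves (3.a).

If $C\cap B=\varnothing$, then $\nu(L_t\setminus C)\ge|B|-f(B)=\nu(L_t\setminus X)$. Thus $\sigma_t(C)\le\sigma_t(X)\le\beta-d_t(X)$, which is (3.b).

Finally, $r(L_t\setminus X)=f(B)+|(L_t\setminus X)\setminus B|\ge f(B)$. If (3) is positive, then either $B$ misses a node, or $\ell>0$ and $(N,B)$ is disconnected. This gives (3.c). □

By Lemma 3, $\Phi(\beta)=+\infty$ if and only if some separator has $\sigma_{\bar t}(C)<\beta$. In that case $X_C$ is optimal. We now assume that there is no such separator, and define two thresholds:

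- $T_1$ is the least $t\in W$ such that $\beta-\sigma_t(C)<k$ for every star $C$;
- $T_2$ is the least $t\in W$ with $t\ge T_1$ such that $\beta-\sigma_t(C)<\ell$ for every cut $C$.

Both exist, and their defining inequalities remain true at all higher levels. Let $\mathcal C$ contain every star and, when $\ell>0$, one cut minimizing $\int_a^b\sigma_t(C)\,\mathrm dt$ for each pair $a<b$ in $W$.

For the analysis, fix an optimal set $X^*$, and put

$$B_t=B(L_t\setminus X^*),\qquad e_t=f(V)-f(B_t).$$

By (2), the sets $B_t$ grow with $t$, so $e_t$ is nonincreasing. Since $r(V\setminus X^*)=f(V)$, we have $B_{\bar t}=V\setminus X^*$ and $e_{\bar t}=0$. Let $b_1$ be the least $t$ with $(k-\ell)\iota(B_t)=0$, and let $b_2$ be the least $t$ with $e_t=0$. An interval $[a,b)$ is empty if $a\ge b$.

**Lemma 4** *Each of the numbers*

$$kT_1,\qquad \ell T_2,\qquad \int_{[T_1,b_1)}d_t(X^*)\,\mathrm dt,\qquad \int_{\max\{T_2,b_1\}}^\infty d_t(X^*)\,\mathrm dt$$

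*is at most $\max_{C\in\mathcal C}\varphi(X_C)$. The third is zero if $\ell=k$, and the fourth is zero if $\ell=0$.*

PROOF: If $T_1>0$, some star has $\beta-\sigma_t(C)\ge k$ at the point of $W$ preceding $T_1$, and hence for all $t<T_1$. By (3.a), $\varphi(X_C)\ge kT_1$. This also bounds $\ell T_2$ if $T_2=T_1$. If $T_2>T_1$, apply the same argument to the cut chosen for $b=T_2$ and its predecessor $a$ in $W$.

Suppose $T_1<b_1$. Since the sets $B_t$ are nested, one node is missed by all $B_t$ with $t<b_1$. Let $C$ be its star. For $t\in[T_1,b_1)$, (3.b) gives $d_t(X^*)\le\beta-\sigma_t(C)<k$. Then (3.a) gives $d_t(X^*)\le d_t(X_C)$.

Put $a=\max\{T_2,b_1\}$. By (3.c), $d_t(X^*)=0$ for $t\ge b_2$, so suppose $a<b_2$. On $[a,b_2)$ we have $e_t=\ell(\kappa(B_t)-1)>0$. By nestedness, one cut $C'$ is disjoint from all these $B_t$. Let $C\in\mathcal C$ be the cut chosen for $a$ and $b_2$. Then

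$$\int_a^{b_2}d_t(X^*)\,\mathrm dt\le\int_a^{b_2}(\beta-\sigma_t(C'))\,\mathrm dt\le\int_a^{b_2}(\beta-\sigma_t(C))\,\mathrm dt\le\varphi(X_C).$$

The last step uses (3.a) and $a\ge T_2$. Finally, $b_1=0$ if $\ell=k$, and $b_1=b_2$ if $\ell=0$. □

### 3.2 From the matroid to the submodular system

The levels not covered by the two integrals of Lemma 4 form the set

$$J=[0,T_1)\cup[b_1,T_2).$$

To handle them, define

$$\Psi(Z)=(k-\ell)\int_0^{T_1}\iota(L_t\setminus Z)\,\mathrm dt+\ell\int_0^{T_2}(\kappa(L_t\setminus Z)-1)\,\mathrm dt. \tag{6}$$

This function is nonnegative, monotone and supermodular, and $\Psi\le\varphi$ by (3). The value $\Psi(X^*)$ may be zero. The next lemma repairs this by also deleting part of the base that survives $X^*$.

**Lemma 5** *We have $\int_J d_t(X^*)\,\mathrm dt\le\varphi(\varnothing)+\widehat\Psi(2\beta)$.*

PROOF: Let $I$ be a base disjoint from $X^*$ chosen by the greedy algorithm. Then

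$$|I\cap L_t|=r(L_t\setminus X^*)=f(B_t)+|(L_t\setminus X^*)\setminus B_t|.$$

Since $|I\cap B_t|\le f(B_t)$, it follows that

$$(L_t\setminus X^*)\setminus B_t\subseteq I\qquad\text{and}\qquad |I\setminus B_t|=e_t. \tag{7}$$

For $\tau\in W$, put $Z_\tau=X^*\cup(I\setminus B_\tau)$. Its size is at most $\beta+e_\tau$.

Let $u=\max\{t,\tau\}$. By (7), an edge of $L_t\setminus X^*$ outside $B_u$ belongs to $I\setminus B_\tau$. Thus $L_t\setminus Z_\tau\subseteq B_u$. Consequently, each level $t\in J$ contributes at least $e_u=\min\{e_t,e_\tau\}$ to $\Psi(Z_\tau)$. For $t<T_1$ this follows from (3). For $b_1\le t<T_2$ it follows from $e_u=\ell(\kappa(B_u)-1)$.

If $e_0\le\beta$, take $\tau=0$. Otherwise there are consecutive $\tau'<\tau''$ in $W$ with $e_{\tau'}>\beta\ge e_{\tau''}$. Choose $\tau$ at random from these two so that $\mathbb E\,e_\tau=\beta$. Then $\mathbb E\min\{e_t,e_\tau\}$ equals $\beta$ for $t<\tau''$ and $e_t$ for $t\ge\tau''$. In both cases $\mathbb E|Z_\tau|\le2\beta$, and

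$$\widehat\Psi(2\beta)\ge\mathbb E\,\Psi(Z_\tau)\ge\int_J\min\{\beta,e_t\}\,\mathrm dt.$$

It remains to note that $d_t(X^*)\le d_t(\varnothing)+\beta$ and, by (3.c), $d_t(X^*)\le e_t$. □

### 3.3 Rounding the parametric minimizers

Put $\Lambda=(k-\ell)T_1+\ell T_2$. The following lemma holds for arbitrary $T_1,T_2\ge0$ in (6).

**Lemma 6** *Given an integer $0\le x\le|V|$ and $\gamma\in\{1/s,1\}$, one can find in polynomial time a set $Y$ with*

$$|Y|\le\gamma sx\qquad\text{and}\qquad\Psi(Y)\ge\gamma\widehat\Psi(x)-\Lambda.$$

PROOF: If $x=|V|$, take $Y=V$. Otherwise take consecutive sets $Z\subset Z'$ of the parametric chain such that $x=|Z|+\theta|D|$, where $D=Z'\setminus Z$ and $0\le\theta<1$. Put $\alpha=\gamma\theta$.

The components of the hypergraphs $(N,L_t\setminus Z')$, over all $t$, form a laminar family. Order $N$ so that each of them is an interval. In this order, give the nodes consecutive closed arcs of a circle of length 1, with lengths proportional to their degrees in $D$. Choose a uniformly random arc of length $\alpha$, and let $S$ be the set of nodes whose arcs it contains. Put

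$$Y=Z\cup\{v\in D:v\text{ meets }S\}.$$

The degrees sum to at most $s|D|$, so $|Y|\le|Z|+\alpha s|D|\le\gamma sx$.

Fix $t$. A component $K$ of $(N,L_t\setminus Z')$ occupies an arc of some length $p_K$, and $\sum_Kp_K=1$. With probability at least $\alpha-p_K$ we have $K\subseteq S$, and then $K$ is a component of $(N,L_t\setminus Y)$. Disregard one such $K$ inside each component of $(N,L_t\setminus Z)$. Each remaining $K\subseteq S$ adds one to the number of components. Hence

$$\mathbb E\,\kappa(L_t\setminus Y)\ge\kappa(L_t\setminus Z)+\alpha\bigl(\kappa(L_t\setminus Z')-\kappa(L_t\setminus Z)\bigr)-1.$$

The same inequality holds for $\iota$, because a node of $S$ missed by $L_t\setminus Z'$ is also missed by $L_t\setminus Y$. Integrating and using (5), we obtain

$$\mathbb E\,\Psi(Y)\ge\Psi(Z)+\gamma\theta(\Psi(Z')-\Psi(Z))-\Lambda\ge\gamma\widehat\Psi(x)-\Lambda.$$

The set $S$ is a possibly empty cyclic interval of the order. We try all $\mathrm O(n^2)$ such intervals and take the best $Y$ of permitted size. □

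### 3.4 The algorithm Vital

For a full hypergraph with at least two nodes, the algorithm is as follows.

> **Algorithm Vital**
>
> 1. Find a separator $C$ minimizing $\sigma_{\bar t}(C)$. **If** $\sigma_{\bar t}(C)<\beta$, **return** $X_C$.
> 2. Compute $T_1$, $T_2$ and $\mathcal C$ by SFM.
> 3. Compute the parametric chain for the function $\Psi$ in (6).
> 4. Compute $Y$ by Lemma 6 with $x=\beta$ and $\gamma=1/s$.
> 5. **Return** a set maximizing $\varphi$ among $Y$ and the sets $X_C$, $C\in\mathcal C$.

**Theorem 7** *For $0\le\ell\le k$, edge size at most $s$ and nonnegative weights, one can find in deterministic polynomial time a set $X$ with $|X|\le\beta$ and*

$$\varphi(X)\ge\Phi(\beta)/(6s+3).$$

*If $\ell\in\{0,k\}$, the factor improves to $4s+2$. The numbers $k$, $\ell$ and $s$ may be part of the input.*

PROOF: By Lemma 1, it suffices to analyze **Vital**. Ranks are computed by (1), and every step takes polynomially many applications of SFM. Step 1 returns an optimal set whenever $\Phi(\beta)=+\infty$.

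Otherwise, let $\omega$ be the value of the output. Lemma 4 gives $\Lambda\le2\omega$, and monotonicity gives $\varphi(\varnothing)\le\omega$. By concavity, Lemma 6 and $\Psi\le\varphi$,

$$\widehat\Psi(2\beta)\le2\widehat\Psi(\beta)\le2s(\omega+\Lambda).$$

Adding the bounds of Lemmas 4 and 5 yields

$$\Phi(\beta)\le2\omega+\omega+2s(\omega+\Lambda)\le(6s+3)\omega.$$

If $\ell\in\{0,k\}$, then $\Lambda\le\omega$ and one integral in Lemma 4 vanishes. This gives $4s+2$. □

## 4 Hardness of the remaining cases

We now show that neither $\ell\le k$ nor the uniformity of deletion costs can be dropped.

**Theorem 8** *Fix $k\ge2$ and $0\le\ell<2k$. Given a full simple graph with positive integer edge costs and an integer $\beta$, it is NP-complete to decide whether deleting edges of total cost at most $\beta$ can lower the rank. If $\ell>k$, this remains true when all costs are 1.*

We adapt the reduction from Clique that shows the hardness of finding a smallest circuit in a transversal matroid [15]. The new ingredient is a gadget that behaves like an undeletable hyperedge. We also need the following facts, which are proved in Appendix A.

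**Lemma 9** *Let $k\ge2$, $0\le\ell<2k$ and $m\ge2k+2\beta+1$.*

(9.a) *The complete graph $K_m$ remains full after any $\beta$ or fewer edges are deleted.*

(9.b) *Suppose $\ell\ge k$, and two nodes of a multigraph are joined by $2k-\ell$ parallel edges. Adding a complete graph on these two nodes and $m-2$ new nodes raises the rank by exactly $k(m-2)$.*

**Chains.** For the statement with costs, put $\mu=1$. For the unit-cost statement, put $\mu=2k-\ell$. In both cases $1\le\mu<k$ and $\mu\le2k-\ell$. A *bundle* consists of $\mu$ parallel edges. Define

$$g=\gcd(k,\mu),\qquad \rho_i=ik\bmod\mu,\qquad c_i=\lfloor ik/\mu\rfloor-\lfloor(i-1)k/\mu\rfloor-1.$$

Then $c_i\ge0$, $0\le\rho_i\le\mu-g$, and

$$\mu(c_i+1)-k=\rho_{i-1}-\rho_i. \tag{8}$$

Any $\mu$ consecutive indices include one with $c_i\ge1$ and one with $\rho_i=\mu-g$.

A *chain* on a set $R$ of terminal nodes is built as follows.

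- Take a path of bundles on new nodes $z_1,\dots,z_a$, where $a\ge2$ and $\rho_a=\mu-g$.
- Give each $z_i$ another $c_i$ bundles, called *legs*. Give $z_1$ and $z_a$ one extra leg each.
- For each terminal in $R$, let one leg end at that terminal. These legs start at distinct nodes, called *taps*, with at least $\mu$ path nodes between any two taps.
- Let every other leg end at its own new node, called an *anchor*.

For fixed $k$, we can choose $a=\mathrm O(|R|+1)$.

**The construction.** Let $(H,q)$ be an instance of Clique with $q\ge4$, and put $\beta=g\left(\binom q2-1\right)+1$. Create one terminal for each edge of $H$, and add:

- for each node of $H$, a *shared* chain on the terminals of its incident edges;
- $\binom q2-q-1$ further shared chains, each on all terminals;
- for each terminal, $k/g-1$ *private* chains on that terminal alone;
- for each terminal, $g$ single *weak* edges, each leading to its own new anchor.

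Finally, place a complete graph on the anchors, padded with new nodes to at least $m=2k+2\beta+1$ nodes. We call it the *ground*. Let $G'$ be the resulting multigraph. It is simple if $\mu=1$.

**Lemma 10** *Let $X$ be a set of weak edges. Then $G'-X$ is full if and only if every set $S$ of nodes outside the ground meets at least $k|S|$ edges of $G'-X$.*

PROOF: The edges avoiding $S$ have rank at most $k(n-|S|)-\ell$, so the condition is necessary.

For sufficiency, we first show that the set $A$ of edges not inside the ground is sparse. Since $\ell\ge0$, it suffices to consider a connected $B\subseteq A$ on $u\ge2$ nodes. Suppose that its underlying simple graph contains $j$ complete path segments between consecutive taps. These have disjoint interiors, so $j\mu\le u-2$. Remove one edge from each segment. Each remaining piece of a chain is attached to at most one terminal, so the result is a forest. Hence

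$$|B|\le\mu(u-1+j)\le\mu+(\mu+1)(u-2)\le ku-\ell.$$

By the condition and Hall's theorem, we can assign $k$ incident edges of $A\setminus X$ to each node outside the ground, using no edge twice. Add a base of the ground. By (9.a), this gives $kn-\ell$ edges. A subset with no ground edge is sparse because it lies in $A$. Now take a subset containing a ground edge and covering $u_0$ ground nodes and $u_1$ other nodes. It has at most $(ku_0-\ell)+ku_1$ edges. Thus the whole set is sparse. □

For a set $F$ of terminals, let $\Gamma(F)$ be the set of shared chains with a terminal in $F$. Let $x(F)$ be the number of edges of $X$ at $F$.

**Lemma 11** *For a set $X$ of weak edges, $G'-X$ is full if and only if $x(F)\le g|\Gamma(F)|$ for every set $F$ of terminals.*

PROOF: Fix $F$. Over the sets $S$ of Lemma 10 whose terminals are exactly $F$, we minimize the number of edges meeting $S$ minus $k|S|$. The chains can be treated separately.

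Consider a run $z_{i+1},\dots,z_j$ in a chain. Count its internal edges and the edges of all its legs, and subtract $k(j-i)$. By (8), the result is

$$\rho_i-\rho_j-\mu+\mu[i=0]+\mu[j=a], \tag{9}$$

where a bracket is 1 if its condition holds and 0 otherwise. This equals $g$ for the whole path, and it is at most 0 for every other run. In particular, the chain has $ka+g$ edges.

Let $D$ be the set of path nodes outside $S$. Let $\xi$ be the number of chain edges avoiding $S$, minus $k|D|$. The chain and its path nodes contribute $g-\xi$ to the quantity being minimized. If $D$ is not the whole path, applying (9) to its maximal runs gives $\xi\le0$, with equality for $D=\varnothing$. If $D$ is the whole path, then $\xi=g$ when the chain has no terminal in $F$, and $\xi\le g-\mu\le0$ otherwise. So the least contribution is $g$ for a chain with a terminal in $F$, and 0 for any other chain.

Adding the shared chains, the private chains, the weak edges and the terminals, the minimum is

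$$g|\Gamma(F)|+(k-g)|F|+\bigl(g|F|-x(F)\bigr)-k|F|=g|\Gamma(F)|-x(F).$$

Lemma 10 completes the proof. □

PROOF OF THEOREM 8: Ranks of count matroids are computable in polynomial time [5], so the problem is in NP. By Lemma 11, $G'$ is full. We claim that deleting at most $\beta$ weak edges can lower its rank if and only if $H$ has a $q$-clique.

Suppose $x(F)>g|\Gamma(F)|$ and $|X|\le\beta$. Let $j\ge2$ be the number of nodes of $H$ covered by $F$. Then $|\Gamma(F)|=j+\binom q2-q-1$, and $x(F)\le\beta$ forces $j\le q$. Since $x(F)\le g|F|$, we also have

$$\binom j2\ge|F|\ge j+\binom q2-q.$$

The function $\binom j2-j$ is strictly increasing for $j\ge2$. Hence $j=q$ and $F$ is the edge set of a clique. Conversely, the terminals $F$ of a $q$-clique carry at least $\beta=g|\Gamma(F)|+1$ weak edges, and deleting $\beta$ of them lowers the rank.

For the first statement, give the weak edges cost 1 and all other edges cost $\beta+1$.

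For the second, replace every bundle by a copy of $K_m$ on its two ends and $m-2$ new nodes. This gives a simple graph $G$. Let $X$ be any set of at most $\beta$ of its edges, and let $X'$ be the weak edges in $X$. By (9.a), the surviving edges of each copy of $K_m$, and those of the ground, span every possible edge on their nodes. Thus $G-X$ has the same rank as the union of $G'-X'$ with all the copies of $K_m$. By (9.b), $G-X$ is full if and only if $G'-X'$ is full. □

Since $\beta$ depends only on $q$, $k$ and $\ell$, the reduction also proves W[1]-hardness with parameter $\beta$.

**Corollary 12** *Unless $\mathrm P=\mathrm{NP}$, the most vital edges problem on graphs has no polynomial-time approximation within any factor when $k<\ell<2k$. With deletion costs, the same holds for all $k\ge2$ and $0\le\ell<2k$. Both statements hold for weights in $\{0,1\}$ and finite optimum.*

PROOF: Give weight 0 to the edges of the graph constructed above. Join every nonadjacent pair by an edge of weight 1 and cost 1. By (9.a), the optimum is finite. It is positive exactly when the rank of the original graph can be lowered within the budget. □

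## 5 Applications

### 5.1 Disjoint spanning trees and rigidity

The bases of a full graph with $\ell=k$ are the unions of $k$ edge-disjoint spanning trees (see [5]). For $k=\ell=\binom{d+1}2$, they are also the minimally rigid generic body-bar frameworks in $\mathbb R^d$ [20]. A graph is full for $(k,\ell)=(2,3)$ if and only if it is generically rigid in the plane [11]. Theorems 7 and 8 therefore give the following.

**Corollary 13** *With unit deletion costs and nonnegative weights, the most vital edges problem has a 10-approximation for $k$ edge-disjoint spanning trees for every $k$, and for generic body-bar frameworks in every dimension. It is NP-hard to find a cheapest edge set whose deletion leaves no two edge-disjoint spanning trees. It is also NP-hard to find a smallest edge set whose deletion destroys the generic rigidity of a simple graph in the plane.*

### 5.2 Rank reduction

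**Theorem 14** *For $0\le\ell\le k$ and edge size at most $s$, unit-cost rank reduction has a deterministic polynomial-time $(2s+1)$-approximation. If $\ell=k$, it has an $s$-approximation.*

PROOF: By Lemma 1 and dynamic programming, a guarantee for all targets up to $p$ on full hypergraphs extends to all hypergraphs. So we assume fullness and $n\ge2$. Take $w=\mathbf 0$ and omit the index $t$. Then $\sigma(X)=\nu(V)-\nu(V\setminus X)$ is monotone and subadditive.

Let $X^*$ be optimal for the target $p\ge1$. Then $d(X^*)=p$, and its size is $\beta=p+\sigma^*$, where $\sigma^*=\sigma(X^*)$. The algorithm tries every value of $\beta$ and every alternative below, and returns the smallest feasible set found. Put $B=B(V\setminus X^*)$ and $e=f(V)-f(B)$. By (3.c) and (1),

$$e\ge p,\qquad |V\setminus B|=e+\sigma^*. \tag{10}$$

Given a set $Y$, we *trim* it if $d(Y)\ge p$, by dropping edges until $d=p$. The result has size at most $p+\sigma(Y)$. If $d(Y)<p$, we *complete* it, by solving the problem for $M\setminus Y$ with target $p-d(Y)$. The optimum of that problem is at most $\beta$. Moreover, some set between $Y$ and $Y\cup X^*$ has $d=p$. So an optimal completion has total size at most $p+\sigma(Y)+\sigma^*$.

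*Exact cases.* Suppose that $p\le\ell$, or that $p\le k$ and $B$ misses a node. Then some separator of order at least $p$ is disjoint from $B$, and it has $\beta-\sigma\ge p$ by (3.b). Take a separator $C$ of the same kind with minimum surplus. By (3.a), $X_C$ is optimal.

*The factor $2s+1$.* Whenever (6) satisfies $\Psi(V\setminus B)=e$, concavity and (10) give

$$\widehat\Psi(\beta)\ge e\,\frac{p+\sigma^*}{e+\sigma^*}\ge p.$$

If $p\le k$ and $B$ misses no node, this applies with $(T_1,T_2)=(0,1)$. Lemma 6 with $\gamma=1$ gives $|Y|\le s\beta$ and $d(Y)\ge\Psi(Y)\ge p-\ell$. Completing $Y$ exactly, we obtain the factor $s+1$ for all $p\le k$. For general $p$, use $(T_1,T_2)=(1,1)$. Then $|Y|\le s\beta$ and $d(Y)\ge p-k$, so a completion adds at most $(s+1)\beta$ edges.

*The factor $s$ for $\ell=k$.* Here $(N,B)$ has $Q+1$ components, where $e=kQ$. Let $h_1\le\dots\le h_{Q+1}$ be the sizes of their cuts. By (10), their sum is at most $s(kQ+\sigma^*)$.

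For $j\le Q$, construct $Y_j$ in the manner of Saran and Vazirani [19]. Start with the partition $\{N\}$. While it has at most $j$ classes, find a smallest cut $\delta(U)$ such that $U$ splits a class, add this cut to $Y_j$, and refine the partition by $U$. When there are $i$ classes, one of the $i$ components with the smallest cuts is not a union of classes. So the chosen cut has size at most $h_i$. It follows that $|Y_j|\le h_1+\dots+h_j$ and $d(Y_j)\ge kj$. Hence

$$\sigma(Y_j)\le(s-1)kj+\frac{sj}{Q+1}(\sigma^*-k). \tag{11}$$

Let $q=\lceil p/k\rceil\le Q$. If $sq/(Q+1)\ge s-1$, then (11) gives

$$\sigma(Y_q)\le(s-1)k(q-1)+s\sigma^*\le(s-1)p+s\sigma^*.$$

Trimming $Y_q$ leaves at most $s\beta$ edges. Otherwise, (11) gives $\sigma(Y_{q-1})\le(s-1)(p+\sigma^*)$. The remaining target is at most $k=\ell$, so we can trim $Y_{q-1}$ or complete it exactly. The resulting size is again at most $s\beta$. □

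For graphs with $\ell=k$, this replaces the factor $2k$ of [2] by 2. The case $k=1$ with edge costs is the minimum $(p+1)$-cut problem, for which 2 is best possible under the Small Set Expansion Hypothesis [14].

## Appendix A. A proof of Lemma 9

PROOF OF (9.a): Remove a path with $\ell$ edges from $K_{2k+1}$. This leaves $k(2k+1)-\ell$ edges, and we check that they are sparse. A set of $2k$ nodes induces at most $\binom{2k}2-(\ell-2)\le2k^2-\ell$ of them. For $2\le u\le2k-1$, we have $\binom u2\le ku-(2k-1)\le ku-\ell$, because the first inequality is an equality at both endpoints and $\binom u2$ is convex. Thus $K_{2k+1}$ is full.

After at most $\beta$ deletions from $K_m$, there are $2k+1$ nodes that meet no deleted edge. Start with a base on these nodes, and join every other node to $k$ distinct ones among them. Each step preserves sparsity. Indeed, the new node adds at most $k$ edges to a set with at least two old nodes, and at most $1\le2k-\ell$ edge to a set with one old node. We obtain a sparse set of $km-\ell$ edges. □

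PROOF OF (9.b): The $2k-\ell$ parallel edges form a sparse set. Extend it to a base $I_1$ of the old graph, and to a base $I_2$ of its union with the new complete graph. By (9.a), $|I_2\setminus I_1|=k(m-2)$. The set $I_1\cup I_2$ spans the enlarged graph, so it remains to show that it is sparse.

Only a node set $U$ inducing edges of both $I_1$ and $I_2$ needs to be checked. If $U$ contains both common nodes, it induces at most

$$k(|U|+2)-2\ell-(2k-\ell)=k|U|-\ell$$

edges. Otherwise it induces at most $k(|U|+1)-2\ell\le k|U|-\ell$ edges, since $\ell\ge k$. □
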